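# Identifying Causal Effects in Linear non-Gaussian Cyclic Models with General Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which direct causal effects are determined by data from a linear non-Gaussian structural equation model with feedback loops and arbitrary, possibly non-linear, latent confounding. For acyclic graphs, Tramontano, Drton and Etesami gave a complete criterion that can be checked by maximum flow. For cyclic graphs they obtained partial results. We settle the cyclic case. An effect is generically identifiable exactly when a bipartite matching condition holds and no automorphism of a suitably colored confounding graph moves the head of the edge out of its twin class. We show that deciding this is polynomial-time equivalent to graph isomorphism. The problem is therefore solvable in quasipolynomial time, and it has a polynomial-time criterion only if graph isomorphism is in P. The characterization also covers data from single-variable interventions. It yields a greedy design that identifies all effects using $O(\log n)$ times the minimum number of experiments, and improving the order of this factor is NP-hard.

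## 1 Introduction

A causal effect can be estimated consistently only if the distribution of the data determines it. Two common obstacles are unmeasured confounders and feedback. In a linear model, both are recorded in a mixed graph. Directed edges carry the effects, and bidirected edges join variables whose errors may be dependent.

Non-Gaussian errors help, because independence then says more than zero correlation. Most results that exploit this require the confounders to act linearly. Tramontano, Drton and Etesami [24] removed that requirement and characterized the generically identifiable effects in every *acyclic* mixed graph. With cycles, their condition is no longer sufficient, and the general case remained open.

Feedback allows the structural equations to be reassigned among the variables. Confounding allows some equations to be added to others. These operations interact: a reassignment that violates the graph may become valid after an addition, and reversing one loop may force the reversal of another. We determine exactly which combinations are possible.

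- We describe all coefficient matrices that fit the data, for every mixed graph and every set of single-variable interventions. They form pieces of equal dimension, indexed by the automorphisms of a colored graph that is computable in polynomial time (Section 4).
- We give a necessary and sufficient graphical condition for generic identifiability of each direct effect. In particular, every graph with at most one edge between any two vertices is identifiable (Section 5).
- We prove that deciding identifiability of one effect is equivalent to graph isomorphism. For the whole coefficient matrix, it is equivalent to the graph automorphism problem (Section 6).
- We approximate the smallest identifying set of interventions within a logarithmic factor and prove a matching hardness result (Section 7).
- We extend the decision procedure to total effects and other rational estimands (Section 8).

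## 2 Related Work

Identification from covariances has a long history. Bow-free acyclic graphs are generically identifiable [5], and the half-trek criterion gives a sufficient condition that allows cycles [11]. Dörfler et al. [8] placed the generic problem in PSPACE and proved hardness for a variant in which the covariance matrix is part of the input.

With independent non-Gaussian errors, acyclic models are identifiable [23], and cyclic models are identifiable up to row permutations [17]. Sharifian, Salehkaleybar and Kiyavash [22] represent these permutations as perfect matchings. They show that an intervention fixes one matching edge and that strongly connected components are invariant. Proposition 4.1 and Corollary 4.5 establish counterparts of these facts for dependent errors.

Linear latent confounders can be handled through overcomplete independent component analysis [21, 25]. In that setting, Dai et al. [6] characterize distributional equivalence of cyclic graphs. The recent preprint [27] characterizes global identifiability in fully observed cyclic models and gives graphical conditions for generic identifiability with latent variables.

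Several of our tools have precedents. The closure in Definition 4.2 adapts the enlargement of presentations of transversal matroids [4], and related edge additions appear in [6]. Linear groups generated by graph automorphisms and neighborhood containments occur in the theory of Lie algebras attached to graphs [7]. Our design uses the greedy analyses of Wolsey [26] and Blaha [3].

The closest work is [24], whose model and genericity assumption we adopt. The role of neighborhood containment is due to that paper, and our criterion is equivalent to theirs for observational data on acyclic graphs. Our results go further in three respects. First, they hold for all mixed graphs. Second, they determine the finite ambiguities, which cannot occur without cycles, and the complexity of detecting them. Third, they account for all the information in an intervention. To our knowledge, neither a complete criterion nor a complexity classification was known for cyclic graphs in this model.

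## 3 Preliminaries and Problem Formulation

Let $G=(V,D,B)$ be a mixed graph on $V=[n]$, with directed edges $D$, bidirected edges $B$ and no self-loops. Directed cycles of any length at least two are allowed. A *bow* is a pair of vertices joined by both a directed and a bidirected edge. The *family* and the *neighborhood* of $v$ are
$$F_v=\{v\}\cup\{u:u\to v\},\qquad N_v=\{v\}\cup\{u:u\leftrightarrow v\}.$$
Vertices $u,v$ are *twins* if $N_u=N_v$. Two vertex sets are *separated* if they are disjoint and no bidirected edge joins them.

The observed vector satisfies
$$\mathbf x=W\mathbf x+\mathbf e,\qquad W_{vu}=0\ \text{ unless }u\to v .$$

**Assumption 3.1.** $\det(I-W)\neq0$.

**Assumption 3.2.** If $C$ and $C'$ are separated, then $\mathbf e_C$ and $\mathbf e_{C'}$ are independent.

**Assumption 3.3.** If $a^\top\mathbf e$ and $b^\top\mathbf e$ are independent, then the supports of $a$ and $b$ are separated.

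*Remark.* Assumption 3.2 is equivalent to the connected set Markov property used in [24], as one sees by removing the bidirected components of $C$ one at a time. Assumption 3.3 is their Assumption 1. Every graph admits such errors. Take independent non-Gaussian variables $\eta_v$ for $v\in V$ and $\eta_\beta$ for $\beta\in B$, and put $e_v=\eta_v+\sum_{\beta\ni v}\eta_\beta$. If $a^\top\mathbf e$ and $b^\top\mathbf e$ are independent, the Darmois–Skitovich theorem gives $a_vb_v=0$ for all $v$ and $(a_u+a_v)(b_u+b_v)=0$ for all $u\leftrightarrow v$. These equations force $a_ub_v=0$ for $u\leftrightarrow v$.

We may also have one experiment for each vertex of a set $\mathcal I\subseteq V$. The experiment on $i$ replaces the $i$-th equation by $x_i=\xi$, where $\xi$ is standard normal and independent of $\mathbf e$. It is well defined when the resulting linear system is nonsingular, which holds for almost every $W$.

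**Definition 3.4 (Fiber and Generic Identifiability).** Let $(W,\mathbf e)$ satisfy Assumptions 3.1–3.3. Its *fiber* $\mathcal F_{\mathcal I}(W)$ consists of all $W'$ supported on $D$ such that some model $(W',\mathbf e')$ satisfies Assumptions 3.1 and 3.2, has the same observational law, and has the same well-defined interventional law for each $i\in\mathcal I$. A function of $W$ is *generically identifiable* if it is constant on the fiber for all $W$ outside a fixed Lebesgue null set.

The case $\mathcal I=\emptyset$ is the problem of [24].

## 4 Distribution Equivalent Parameters

### 4.1 Matchings and Automorphisms

Define
$$T_v=\{v\}\cup\{w\notin\mathcal I:N_w\subseteq N_v\},\qquad R_v=T_v\setminus\{v\}.$$
Adding the error of a vertex in $R_v$ to $e_v$ creates no forbidden dependence.

Let $\mathcal H$ be the set of invertible matrices whose $v$-th row is supported on $T_v$ for every $v$. Since $w\in T_v$ implies $T_w\subseteq T_v$, the set $\mathcal H$ is a group. Let $\mathrm{Aut}$ be the group of automorphisms of $(V,B)$ that fix each vertex of $\mathcal I$. Let $P_\pi$ be the permutation matrix with ones at the positions $(v,\pi(v))$.

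**Proposition 4.1.** *Suppose the experiments are well defined for $W$. A matrix $W'$ supported on $D$ belongs to $\mathcal F_{\mathcal I}(W)$ if and only if*
$$(I-W')(I-W)^{-1}\in\mathcal HP_\pi\quad\text{for some }\pi\in\mathrm{Aut}.$$

Proofs are deferred to the supplementary material. Here $\pi$ arises as a perfect matching in the support of the displayed matrix. We call the set of $W'$ belonging to a given $\pi$ the *piece* of $\pi$. The main task is to find out which pieces are nonempty.

### 4.2 Closed Families

For $J\subseteq V$, form a bipartite graph between a copy of $R_v$ and a copy of $J$ by joining $w$ to $j$ when $j\in F_w$. Let $\nu_v(J)$ be the size of its largest matching, and put $J_v=V\setminus F_v$.

**Definition 4.2 (Closed Family and Deficiency).** The *closed family* of $v$ and the *deficiency* of the graph are
$$\overline F_v=F_v\cup\{j\in J_v:\nu_v(J_v\setminus\{j\})<\nu_v(J_v)\},\qquad d=\sum_{v}\bigl(|R_v|-\nu_v(J_v)\bigr).$$

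The closure adds those variables that could be eliminated from equation $v$ by means of the equations in $R_v$.

**Definition 4.3 (Symmetry Group).** Let
$$\Gamma=\{\pi\in\mathrm{Aut}:\overline F_{\pi(v)}=\overline F_v\text{ for all }v\}.$$
The *symmetry group* $Q$ is the group of permutations of twin classes induced by $\Gamma$.

The set $\overline F_v$ serves only as a color of $v$. The permutation is not applied to its elements.

**Theorem 4.4.** *For almost every $W$, the fiber is the union of the pieces of the elements of $\Gamma$. There are exactly $|Q|$ distinct such pieces. They are pairwise disjoint, and each is a dense open subset of an affine space of dimension $d$.*

**Corollary 4.5.** *Every element of $Q$ is induced by a vertex permutation that maps each strongly connected component of $(V,D)$ to itself. In particular, $Q$ is trivial when $G$ is acyclic.*

## 5 Identifiability of Direct Effects

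We can now state the criterion.

**Theorem 5.1.** *The coefficient $W_{vu}$ of an edge $u\to v$ is generically identifiable if and only if*

1. $\nu_v(J_v\cup\{u,v\})=\nu_v(J_v)$, *and*
2. *every $\pi\in\Gamma$ maps $v$ to a twin of $v$, possibly $v$ itself.*

*If either condition fails, the coefficient is nonconstant on the fiber for almost every $W$. The whole matrix $W$ is generically identifiable if and only if $d=0$ and $Q$ is trivial.*

Condition 1 excludes continuous changes of the coefficient, and Condition 2 excludes a reassignment of its equation. Appendix B.3 works through an example in which the closure is essential.

**Corollary 5.2.** *In a bow-free graph, every edge whose head lies on no directed 2-cycle is generically identifiable. In particular, $W$ is generically identifiable if every pair of vertices is joined by at most one edge.*

For comparison, the Gaussian models of the latter graphs have the expected dimension [1] but need not be identifiable. A directed cycle of length at least three is already generically two-to-one [11].

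## 6 Computational Complexity

Condition 1 and the closed families require only bipartite matching. Condition 2 involves an automorphism group, and every such group can occur.

**Proposition 6.1.** *From a vertex-colored undirected graph $X$, one can construct in polynomial time a bow-free mixed graph for which, with $\mathcal I=\emptyset$, we have $d=0$ and $Q\cong\mathrm{Aut}(X)$.*

Every finite group is the automorphism group of a graph [12]. Hence every positive integer is the generic fiber size of some model, whereas a generic acyclic fiber is a single point or infinite.

**Theorem 6.2.** *The following equivalences hold under polynomial-time Turing reductions.*

1. *Deciding whether a given direct effect is generically identifiable is equivalent to graph isomorphism.*
2. *Deciding whether $W$ is generically identifiable is equivalent to deciding whether a graph has a nontrivial automorphism.*

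*The upper bounds allow any $\mathcal I$. Hardness holds for bow-free graphs and $\mathcal I=\emptyset$.*

**Corollary 6.3.** *Both problems can be solved, and $|Q|$ can be computed, in time $\exp((\log n)^{O(1)})$. Polynomial time suffices if the strongly connected components have bounded size or if $(V,B)$ has bounded degree.*

An extension of the maximum-flow test of [24] to all cyclic graphs would therefore put graph isomorphism in P.

## 7 Experiment Design

When observational data do not identify $W$, we seek a smallest set $\mathcal I$ that does. Such a set exists, since $\mathcal I=V$ gives $d=0$ and a trivial $Q$. Write $d(\mathcal I)$ and $Q(\mathcal I)$ to show the dependence on the experiments.

**Algorithm 1 (Greedy Design).** Start with $\mathcal I=\emptyset$.

1. While $d(\mathcal I)>0$, add a vertex $i$ that minimizes $d(\mathcal I\cup\{i\})$.
2. While $|Q(\mathcal I)|>1$, add a vertex $i$ that minimizes $|Q(\mathcal I\cup\{i\})|$.

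**Theorem 7.1.** *Let $k$ be the minimum size of an identifying set. Algorithm 1 returns an identifying set of size at most $2\lceil2k\ln n\rceil$, and it runs in polynomial time with a graph isomorphism oracle. For some constant $c>0$, approximating $k$ within a factor $c\ln n$ is NP-hard, even for acyclic graphs.*

## 8 Extensions

The total effect of $x_i$ on $x_j$ is $[(I-W)^{-1}]_{ji}/[(I-W)^{-1}]_{ii}$. More generally, let $f(W)$ be a rational function given by an arithmetic circuit over $\mathbb Q$. We call $f$ generically identifiable if, for almost every $W$, it is constant on the part of the fiber where it is defined.

**Theorem 8.1.** *Generic identifiability of $f$ can be decided in randomized polynomial time with a graph isomorphism oracle. The problem is at least as hard as graph isomorphism already for total effects.*

The fiber may have exponentially many pieces. However, $\Gamma$ acts on an enlarged parameter space, so it suffices to test a generating set.

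## 9 Conclusion

In linear non-Gaussian models with cycles and general confounding, ambiguity has exactly two sources: deficient matchings and symmetries of the colored confounding graph. This gives a complete identifiability criterion, locates its complexity at graph isomorphism, and leads to near-optimal designs. As in [24], the graph is known and only invertibility of $I-W$ is required. We have not addressed stability constraints on $W$ or finite-sample estimation.

# Supplementary Material

We write $M=I-W$. The $v$-th row of a matrix $A$ is $A_v$, and $A[R,J]$ is the submatrix with rows $R$ and columns $J$. The $j$-th unit vector is $\mathbf 1_j$, and $\mathbb R^F$ is the space of vectors supported on $F$.

## A Proofs of Section 4

### A.1 Proof of Proposition 4.1

For $\pi\in\mathrm{Aut}$ we have $T_{\pi(v)}=\pi(T_v)$, so
$$\mathcal HP_\pi=P_\pi\mathcal H=\{A\text{ invertible}:\operatorname{supp}A_v\subseteq T_{\pi(v)}\text{ for all }v\}.\tag{1}$$
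The cosets of $\pi,\rho\in\mathrm{Aut}$ coincide exactly when $\pi(v)$ and $\rho(v)$ are twins for every $v$. Otherwise they are disjoint.

A *perfect matching* of $A$ is a permutation $\sigma$ with $A_{v,\sigma(v)}\ne0$ for all $v$. Every invertible matrix has one.

**Lemma A.1.** *For invertible $A$, the following are equivalent.*

(a) *The supports of $A_u$ and $A_v$ are separated whenever $u\notin N_v$, and $A\mathbf 1_i$ is a multiple of $\mathbf 1_i$ for each $i\in\mathcal I$.*

(b) *$A\in\mathcal HP_\pi$ for some $\pi\in\mathrm{Aut}$.*

*When they hold, every perfect matching $\sigma$ of $A$ lies in $\mathrm{Aut}$ and satisfies $A\in\mathcal HP_\sigma$.*

*Proof.* Assume (a), and let $\sigma$ be a perfect matching. It maps nonadjacent pairs of $(V,B)$ injectively to nonadjacent pairs. By counting, it is an automorphism. The condition on columns forces $\sigma(i)=i$ for $i\in\mathcal I$.

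Let $A_{vw}\ne0$. By (a), $N_w$ avoids $\sigma(V\setminus N_v)=V\setminus N_{\sigma(v)}$, so $N_w\subseteq N_{\sigma(v)}$. If $w\in\mathcal I$, then $w=v=\sigma(v)$. In either case $w\in T_{\sigma(v)}$. This proves (b) and the last assertion.

Now assume (b). Let $u\notin N_v$, $w\in T_{\pi(v)}$ and $w'\in T_{\pi(u)}$. If $w'\in N_w$, then $w'\in N_{\pi(v)}$, and hence $\pi(v)\in N_{w'}\subseteq N_{\pi(u)}$. This is impossible because $\pi$ is an automorphism. So the supports are separated. Finally, a vertex $i\in\mathcal I$ lies in $T_{\pi(v)}$ only if $v=i$. ∎

To prove the proposition, let $M'=I-W'$ be invertible and put $A=M'M^{-1}$. The observational laws agree exactly when $\mathbf e'$ has the law of $A\mathbf e$. The vector $A\mathbf e$ satisfies Assumption 3.2 exactly when the first part of (a) holds. Necessity follows from Assumption 3.3, and sufficiency from Assumption 3.2 for $\mathbf e$.

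Next we show that an experiment reveals precisely the total effects of its target (compare [14]). The system intervened at $i$ has determinant $\det(M)(M^{-1})_{ii}$. When this is nonzero, put $c_i=M^{-1}\mathbf 1_i/(M^{-1})_{ii}$. The solution is
$$\mathbf x^{(i)}=(\mathbf x-x_ic_i)+\xi c_i .$$
Its law is determined by $c_i$ and the observational law. Conversely, $c_i$ is the only vector $c$ for which $\mathbf x^{(i)}-x^{(i)}_ic$ is independent of $x_i^{(i)}=\xi$, because no probability law is invariant under a nonzero translation.

Given equal observational laws, the experiment is therefore well defined for $W'$ and has the same law exactly when $M'^{-1}\mathbf 1_i$ is proportional to $M^{-1}\mathbf 1_i$. This is the second part of (a). Lemma A.1 completes the proof. ∎

### A.2 Enlarging the Parameter Space

A *pattern* is a list $F=(F_v)$ of subsets of $V$ with $v\in F_v$. Definition 4.2 applies to any pattern, with the sets $T_v$ held fixed. Let $S(F)$ be the linear space of matrices with $M_v\in\mathbb R^{F_v}$ for all $v$. For the families of $G$, write $S=S(F)$ and $\overline S=S(\overline F)$.

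From now on the diagonal is free. A matrix $M\in S$ with nonzero diagonal represents the coefficients $W_{vu}=-M_{vu}/M_{vv}$. Row scalings lie in $\mathcal H$, and a statement holds for almost every $W$ exactly when it holds for almost every $M\in S$. Almost every $M$ is invertible, since $I\in S$.

Define
$$U_v(M)=\operatorname{span}\{M_w:w\in T_v\},\qquad L_v(M)=U_v(M)+\mathbb R^{F_v}.$$
Since $\mathcal H$ is a group and $T_w\subseteq T_v$ for $w\in T_v$,
$$U_v(AM)=U_{\pi(v)}(M)\qquad\text{for }A\in\mathcal HP_\pi.\tag{2}$$

We use the following fact [10]: if the allowed entries of a matrix are independent variables, then its rank is at most the size of a largest matching of allowed positions, with equality almost everywhere.

We have $\dim L_v(M)=|F_v|+\operatorname{rank}M[R_v,J_v]$. Moreover, a unit vector lies in the row space of a matrix exactly when deleting the corresponding column lowers the rank. Hence, for any pattern and almost every $M\in S(F)$,
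$$\dim L_v(M)=\max_{M'\in S(F)}\dim L_v(M'),\qquad\overline F_v=\{j:\mathbf 1_j\in L_v(M)\}.\tag{3}$$

**Lemma A.2.** *The closure of the pattern $\overline F$ is $\overline F$. With $\ell=\dim\overline S-\dim S$, there is a birational map*
$$\Psi:S\times\mathbb R^\ell\dashrightarrow\overline S$$
*that preserves Lebesgue measure and satisfies $\Psi(M,t)\in\mathcal HM$ almost everywhere. Arithmetic circuits for $\Psi$ and $\Psi^{-1}$ can be built in polynomial time.*

*Proof.* Choose $v$ and $j\in\overline F_v\setminus F_v$. Let $F^+$ be the pattern obtained by adding $j$ to $F_v$. Choose a largest matching between $R_v$ and $J_v$, with endpoint sets $R'$ and $J'$. By the definition of the closure, $j\in J'$. Put
$$z=\mathbf 1_j^\top M[R',J']^{-1}M[R',V].$$
For almost every $M$, the row space of $M[R_v,J_v]$ projects isomorphically onto the coordinates $J'$ and contains $\mathbf 1_j$. Hence $z$ restricted to $J_v$ equals $\mathbf 1_j$. Note that $z$ does not depend on row $v$.

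Map $(M,t)\in S(F)\times\mathbb R$ to the matrix $Y\in S(F^+)$ obtained by replacing $M_v$ with $M_v+tz$. The inverse is given by $t=Y_{vj}$ and $M_v=Y_v-tz$. When the other rows are fixed, this map is linear with determinant one. It is therefore birational and measure preserving. Also $Y\in\mathcal HM$, because $z$ is a combination of rows in $R_v$.

By (2), every $U_w$ is unchanged. Since $\mathbf 1_j\in L_v(M)$, every $L_w$ is also unchanged when we pass from $(F,M)$ to $(F^+,Y)$. By (3), $F$ and $F^+$ have the same closure.

Repeating this step $\ell\le n^2$ times gives $\Psi$ and shows that $\overline F$ is its own closure. Each step has polynomial-size circuits by Cramer's rule. ∎

For $\pi\in\Gamma$, left multiplication by $P_\pi$ permutes the coordinates of $\overline S$. Hence
$$\Phi_\pi=\Psi^{-1}\circ P_\pi\circ\Psi$$
is a measure-preserving birational map of $S\times\mathbb R^\ell$. Its first component lies in $\mathcal HP_\pi M$ almost everywhere. Fubini's theorem now gives the following.

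**Lemma A.3.** *Let $\pi\in\Gamma$, and let $Z\subset S$ be a null set. For almost every $M\in S$, there is a matrix $M^\pi\in(S\setminus Z)\cap\mathcal HP_\pi M$.*

### A.3 Excluding the Other Automorphisms

**Lemma A.4.** *Let $\pi\in\mathrm{Aut}$. If $S\cap\mathcal HP_\pi M\neq\emptyset$ for a set of $M\in S$ of positive measure, then $\mathcal HP_\pi=\mathcal HP_\sigma$ for some $\sigma\in\Gamma$.*

*Proof.* By Lemma A.2 and (1), the semialgebraic set
$$\{Y\in\overline S:AY\in\overline S\text{ for some }A\in\mathcal HP_\pi\}$$
has positive measure, and hence nonempty interior. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset [9, Chapters 6 and 7]. So on some nonempty open subset of $\overline S$ there is a $C^1$ map $Y\mapsto A(Y)\in\mathcal HP_\pi$ with $A(Y)Y\in\overline S$.

In the rest of this proof, $L_v$ refers to the pattern $\overline F$. Fix $Y$ in the open set so that (3) holds for this pattern. Put $A=A(Y)$ and $Y'=AY$, and let $\sigma$ be a perfect matching of $A$. By Lemma A.1, $\sigma\in\mathrm{Aut}$ and $\mathcal HP_\sigma=\mathcal HP_\pi$. By (2), $U_v(Y')=U_{\sigma(v)}(Y)$.

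Fix $v$ and $j\in\overline F_{\sigma(v)}$. Row $v$ of $A(Y)Y$ stays in $\mathbb R^{\overline F_v}$ as $Y$ varies. Differentiating with respect to $Y_{\sigma(v),j}$ gives
$$\dot A_vY+A_{v,\sigma(v)}\mathbf 1_j\in\mathbb R^{\overline F_v}.$$
The derivative $\dot A_v$ is supported on $T_{\sigma(v)}$, so the first term lies in $U_{\sigma(v)}(Y)=U_v(Y')$. Since $A_{v,\sigma(v)}\ne0$, we get $\mathbf 1_j\in L_v(Y')$. Consequently,
$$L_{\sigma(v)}(Y)\subseteq L_v(Y')\qquad\text{for all }v.\tag{4}$$

By (3), $\sum_v\dim L_v(Y')\le\sum_v\dim L_v(Y)$. Every inclusion in (4) is therefore an equality. In particular, $\mathbb R^{\overline F_v}\subseteq L_{\sigma(v)}(Y)$. Since $\overline F$ is its own closure, (3) gives $\overline F_v\subseteq\overline F_{\sigma(v)}$. Summing cardinalities over $v$ shows that these inclusions are equalities too. Thus $\sigma\in\Gamma$. ∎

### A.4 Proof of Theorem 4.4

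By Proposition 4.1 and Lemma A.4, for almost every $M$ the fiber is the union of the pieces of the elements of $\Gamma$. These elements determine exactly $|Q|$ cosets (1), and distinct cosets give disjoint pieces.

Consider first the piece of the identity. Put
$$K_v(M)=\operatorname{span}\{M_w:w\in R_v\}\cap\mathbb R^{F_v}.$$
For invertible $M$,
$$U_v(M)\cap\mathbb R^{F_v}=\mathbb RM_v\oplus K_v(M),\tag{5}$$
and $K_v(M)$ is isomorphic to the left kernel of $M[R_v,J_v]$. Its dimension is $|R_v|-\nu_v(J_v)$ almost everywhere.

The identity piece consists of the invertible matrices $M'$ whose rows lie in the spaces (5) and satisfy $M'_{vv}=1$. These row conditions define an affine space of dimension $d$. The determinant does not vanish identically on it, since it contains the row-normalized $M$. The piece is thus dense and open in that space.

For $\pi\in\Gamma$, use Lemma A.3 to choose $M^\pi$ outside the null set just excluded. Since $\mathcal HM^\pi=\mathcal HP_\pi M$, the piece of $\pi$ at $M$ is the identity piece at $M^\pi$. It therefore has the same form. ∎

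### A.5 Proof of Corollary 4.5

The matrices whose $(v,w)$ entry vanishes unless $w=v$ or $w$ is an ancestor of $v$ form an algebra. It contains $M$, $M^{-1}$ and every $M'$ in the fiber, and hence it contains $A=M'M^{-1}$. A perfect matching $\sigma$ of $A$ thus sends each vertex to itself or to an ancestor. Following the cycles of $\sigma$ shows that it preserves strongly connected components. By Theorem 4.4 and Lemma A.1, every element of $Q$ is induced by such a $\sigma$. ∎

## B Proofs and Example of Section 5

### B.1 Proof of Theorem 5.1

For almost every $M$, Condition 1 says that $M[R_v,J_v]$ and $M[R_v,J_v\cup\{u,v\}]$ have the same left kernel. Equivalently, every vector in $K_v(M)$ vanishes at $u$ and at $v$. In that case, (5) gives:

$(*)$ The projection of $U_v(M)\cap\mathbb R^{F_v}$ onto the coordinates $(v,u)$ is the line spanned by $(M_{vv},M_{vu})$.

**Both conditions hold.** For every $\pi\in\Gamma$ we have $T_{\pi(v)}=T_v$. By Theorem 4.4, row $v$ of every $M'$ in the fiber lies in $U_v(M)\cap\mathbb R^{F_v}$. By $(*)$, $W'_{vu}=W_{vu}$.

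**Condition 1 fails.** The space $K_v(M)$ depends only on the rows other than $v$. For almost every choice of those rows, it contains a vector $z$ with $(z_v,z_u)\ne0$. For almost every choice of $M_v$, we then have $z_uM_{vv}\neq z_vM_{vu}$. Replacing $M_v$ by $M_v+sz$ for small $s\neq0$ stays in the fiber and changes $M_{vu}/M_{vv}$.

**Condition 1 holds and Condition 2 fails.** Choose $\pi\in\Gamma$ such that $w=\pi(v)$ is not a twin of $v$. Since $|N_w|=|N_v|$, we have $v\notin T_w$.

By Lemma A.3, choose an invertible $M^\pi$ that has nonzero diagonal and satisfies $(*)$. It represents a point of the fiber, and $U_v(M^\pi)=U_w(M)$ by (2). So the projection of $U_w(M)\cap\mathbb R^{F_v}$ onto the coordinates $(v,u)$ is the line spanned by $(M^\pi_{vv},M^\pi_{vu})$.

This line does not depend on $M_v$, because $v\notin T_w$. By Fubini's theorem, it misses $(M_{vv},M_{vu})$ for almost every $M$. Hence $M$ and $M^\pi$ give different coefficients to $u\to v$.

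The assertion about the whole matrix follows directly from Theorem 4.4. ∎

### B.2 Proof of Corollary 5.2

Every vertex of $R_v$ is joined to $v$ by a bidirected edge. Without bows, $R_v\subseteq J_v$, so we can match each vertex of $R_v$ to itself. This matching covers $R_v$. Hence Condition 1 holds, and $\overline F_v\subseteq F_v\cup R_v$.

Suppose $\pi\in\Gamma$ and $w=\pi(v)$ is not a twin of $v$. Since $|N_w|=|N_v|$, we have $w\notin R_v$ and $v\notin R_w$. Both vertices belong to $\overline F_v=\overline F_w$. It follows that $w\to v$ and $v\to w$. ∎

### B.3 Example: Two Coupled Loops

Take the directed edges $1\to2$, $2\to3$, $1\to4$, $3\rightleftarrows4$ and $5\rightleftarrows6$. Let $B$ consist of the triangle on $\{2,3,4\}$ together with $3\leftrightarrow5$ and $4\leftrightarrow6$.

With $\mathcal I=\emptyset$ we have $R_3=\{2,5\}$ and $R_4=\{2,6\}$. All other $R_v$ are empty, and $d=0$. Although $F_3\ne F_4$, both families have closure $\{1,2,3,4\}$. Thus $\Gamma=\{\mathrm{id},(3\,4)(5\,6)\}$. The fiber has two points, and only $1\to2$ is identifiable.

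To see the second point, write
$$x_2=\alpha x_1+e_2,\qquad x_3=\beta x_4+\gamma x_2+e_3,\qquad x_4=\delta x_3+\eta x_1+e_4 .$$
Reverse the loop on $\{5,6\}$, and replace the last two displayed equations by
$$x_3=\frac{x_4}{\delta}-\frac{\eta x_2}{\alpha\delta}+\frac{\eta e_2-\alpha e_4}{\alpha\delta},\qquad x_4=\frac{x_3}{\beta}-\frac{\alpha\gamma x_1}{\beta}-\frac{\gamma e_2+e_3}{\beta}.$$

An experiment on vertex $2$ removes it from $R_3$ and $R_4$, after which the two closed families differ. This one experiment identifies all of $W$, although its target lies on no directed cycle.

## C Proofs of Section 6

### C.1 Proof of Proposition 6.1

Subdivide every edge of $X$, and give all subdivision vertices one new color. At every original vertex $v$, attach a 4-cycle $v,v',v'',v'''$. Use three further colors, one for each of the three new positions. Let this graph be $(V,B)$. Put $u\to v$ in $D$ whenever $u\neq v$ have the same color.

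No bidirected edge joins vertices of the same color, so the mixed graph is bow-free. The graph $(V,B)$ is triangle-free and has minimum degree at least two, so $N_w\subseteq N_v$ implies $w=v$. Hence every $R_v$ is empty, every twin class is a singleton, and $d=0$.

The set $\overline F_v=F_v$ is the color class of $v$. Thus $Q=\Gamma$ is the color-preserving automorphism group of $(V,B)$. Restriction to the original vertices is an isomorphism from this group onto $\mathrm{Aut}(X)$. ∎

### C.2 Proof of Theorem 6.2

We use two standard facts. Allowing vertex colors does not change the complexity of graph isomorphism or graph automorphism, up to polynomial-time reductions [16]. Generators and the order of an automorphism group can be computed in polynomial time with a graph isomorphism oracle [19].

**Upper bounds.** Compute $d$, Condition 1 and the closed families by bipartite matching. Color $v\notin\mathcal I$ by $\overline F_v$, and give each vertex of $\mathcal I$ a color of its own. Contract each twin class to one vertex, colored by the multiset of its members' colors. Call the resulting graph $X_G$.

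Twin classes are cliques, and any two are joined either completely or not at all. So every automorphism of $X_G$ lifts to an element of $\Gamma$, and $Q=\mathrm{Aut}(X_G)$. Condition 2 holds exactly when all generators of this group fix the class of $v$. Triviality of $Q$ is an instance of graph automorphism.

**Lower bounds.** Given graphs $X_1$ and $X_2$, take their disjoint union and add a vertex $a_i$ adjacent to all of $X_i$, for $i=1,2$. Color $a_1,a_2$ red and all other vertices blue. An automorphism moves $a_1$ exactly when $X_1\cong X_2$.

Apply the construction of Appendix C.1. It contains the edge $a_2\to a_1$, which satisfies Condition 1. By Theorem 5.1, this edge is generically identifiable exactly when $X_1\not\cong X_2$.

For an arbitrary graph $X$, the same construction makes $W$ generically identifiable exactly when $\mathrm{Aut}(X)$ is trivial. ∎

### C.3 Proof of Corollary 6.3

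Graph isomorphism is solvable in quasipolynomial time [2]. Automorphism groups can be computed in polynomial time for colored graphs of bounded degree [18] and for graphs with bounded color classes [13]. If $(V,B)$ has bounded degree, so does $X_G$.

Suppose the strongly connected components have size at most $s$. Refine the color of each twin class by the set of components that it meets. By Corollary 4.5, this leaves $\mathrm{Aut}(X_G)$ unchanged. Twin classes of the same refined color are disjoint and meet a common component, so there are at most $s$ of them. ∎

## D Proof of Theorem 7.1

Let $O$ be an identifying set of size $k$. If $k=0$, the algorithm stops at once, so assume $k\ge1$. Every superset of $O$ is also identifying.

**First phase.** The $v$-th term of $d(\mathcal I)$ is the number of rows minus the rank of a fixed generic matrix, after the rows in $\mathcal I$ are deleted. Since rank is submodular, $d(\emptyset)-d(\mathcal I)$ is a nondecreasing submodular function. As $d(\mathcal I\cup O)=0$,
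$$\sum_{i\in O}\bigl(d(\mathcal I)-d(\mathcal I\cup\{i\})\bigr)\ge d(\mathcal I).$$
Each greedy step therefore multiplies $d$ by at most $1-1/k$. Since $d(\emptyset)<n^2$, the phase ends within $\lceil2k\ln n\rceil$ steps.

**Second phase.** Fix $W$ for which Theorem 4.4 holds for all intervention sets. Label each $W'\in\mathcal F_\emptyset(W)$ by the permutation of twin classes induced by a perfect matching of $M'M^{-1}$. By Lemma A.1, the label does not depend on the matching.

When $d(\mathcal I)=0$, every piece is a single point, so this labeling is a bijection from $\mathcal F_{\mathcal I}(W)$ to $Q(\mathcal I)$. The same holds for every superset of $\mathcal I$. By the proof of Proposition 4.1,
$$\mathcal F_{\mathcal I\cup O}(W)=\bigcap_{i\in O}\mathcal F_{\mathcal I\cup\{i\}}(W).$$
Hence the groups $Q(\mathcal I\cup\{i\})$, $i\in O$, are subgroups of $Q(\mathcal I)$ with trivial intersection. The index of an intersection is at most the product of the indices, so
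$$|Q(\mathcal I)|\le\prod_{i\in O}\frac{|Q(\mathcal I)|}{|Q(\mathcal I\cup\{i\})|}.$$
Each greedy step therefore multiplies $\log_2|Q|$ by at most $1-1/k$. This quantity starts below $n^2$, and it equals zero once it is below one. The phase ends within $\lceil2k\ln n\rceil$ steps.

The output is identifying by Theorem 5.1. The running time follows from Appendix C.2.

**Hardness.** Approximating set cover within a sufficiently small constant times the logarithm of the instance size is NP-hard [20]. Consider an instance in which element $a$ lies in $m_a\ge1$ sets. Create a vertex $t_C$ for each set $C$. For each element $a$, create a vertex $y_a$ and a set $Z_a$ of $m_a-1$ further vertices. Add the following edges.

- For $a\in C$, add $t_C\to y_a$, and add $z\to t_C$ for every $z\in Z_a$.
- For $b\neq a$, add $z\to y_b$ for every $z\in Z_a$.
- Join all vertices $t_C$ and $y_a$ in one bidirected clique.

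The graph is acyclic, so $\mathcal I$ is identifying exactly when $d(\mathcal I)=0$. For $v\in Z_a$, the set $R_v$ is empty. For $v=t_C$, every vertex of $R_v$ can be matched to itself.

For $v=y_a$, the vertices of $R_v$ that are not parents of $v$ can again be matched to themselves. The remaining ones are the vertices $t_C\notin\mathcal I$ with $a\in C$, and each satisfies $F_{t_C}\cap J_v=Z_a$. They can all be matched exactly when there are at most $m_a-1$ of them.

Thus $\mathcal I$ is identifying exactly when $\{C:t_C\in\mathcal I\}$ is a set cover. The reduction has polynomial size and preserves the optimum. ∎

## E Details on Extensions

**Proof of Theorem 8.1.** Regard $f$ as a rational function on $S$ by normalizing rows, and on $S\times\mathbb R^\ell$ by ignoring the second argument. A largest matching and Cramer's rule give circuits for a basis $z_{v,1},z_{v,2},\dots$ of $K_v(M)$, valid for almost every $M$. Let $M(s)$ have rows $M_v+\sum_rs_{v,r}z_{v,r}$. Compute generators of $\Gamma$ using the oracle.

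We claim that $f$ is generically identifiable exactly when the following identities of rational functions hold:
$$f(M(s))=f(M),\qquad f\circ\Phi_\pi=f\quad\text{for each generator }\pi.\tag{6}$$

If one of these identities fails, it fails almost everywhere. Its two arguments almost everywhere represent points of the same fiber, so $f$ is not identifiable.

Suppose (6) holds. By (5), the normalized matrices $M(s)$ are dense in the identity piece. By continuity, for almost every $M$, the function $f$ equals $f(M)$ wherever it is defined on that piece.

Since $\Phi_\pi\circ\Phi_\rho=\Phi_{\rho\circ\pi}$, the second identity extends to all $\pi\in\Gamma$. For almost every $(M,t)$, the piece of $\pi$ is the identity piece of the first component $M^\pi$ of $\Phi_\pi(M,t)$, and the preceding paragraph applies to $M^\pi$. So $f$ equals $f(M^\pi)=f(M)$ on that piece. Theorem 4.4 proves the claim.

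The circuits in (6) have polynomial size. They never divide by the zero function, because all the substitutions have dense image. After numerators and denominators are separated, the identities can be tested in randomized polynomial time [15].

Finally, in the reduction of Appendix C.2, the only parent of $a_1$ is $a_2$. The total effect of $a_2$ on $a_1$ therefore equals the direct effect, which proves hardness. ∎
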